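# A Note on the Finite Sample Optimality of Majority *k*-Nearest Neighbor Rules

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bailey and Jain proved that weighting the $k$ nearest neighbors cannot improve on the majority vote when the sample is infinite. Their theorem is extended to every distribution and every sample size $n$, with a squared Hellinger remainder. The remainder is then removed for weights that depend only on ratios of distances, when the class densities on $\mathbb R^d$ are smooth and cross transversally and errors are counted on a compact region. No such rule is better than the majority rule that uses it only to break ties, for $k$ up to a constant multiple of $n^{4/(3d+4)}$, or of $n^{2/(d+2)}$ if there are two classes. The two-class exponent is sharp under a nondegeneracy condition. For three or more classes, the first exponent is sharp in the larger family of rules that treat the classes symmetrically.**

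## I. Introduction

Dudani [1] proposed that closer neighbors should receive larger votes, and reported lower error rates than those of the majority rule. Bailey and Jain [2] attributed the improvement to the handling of ties. They also proved that, for fixed $k$ and $n\to\infty$, no weighted rule has a smaller probability of error than the majority rule. Devroye, Györfi, and Lugosi [3, Sec. 5.5] describe the cases of equality for two classes and weights determined by rank. The principle involved goes back to Bahadur and Goodman [4] and has recently been strengthened by D'Archivio *et al.* [5]. These results concern identically distributed votes, or samples from fixed populations.

With a finite training set the votes are not identically distributed, and MacLeod, Luk, and Titterington [6] showed that weighting can then help. Samworth [7] expanded the excess error of rank-weighted rules for smooth densities, with errors counted on a compact region. He found that weights reduce its leading constant when $k$ is of order $n^{4/(d+4)}$. Xing, Song, and Cheng [8] treat inverse powers of distance. These expansions carry a factor $1+o(1)$, so they do not determine whether equal weights are exactly the best for smaller $k$.

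In this note we show that the conclusion of [2] is a finite sample property, and we find where it ends. Theorem 1 bounds the possible gain from any weights, for all $n$, $k$, and distributions. Theorem 2 shows that, under smoothness and transversality conditions of the type used in [7], weights based on distance ratios gain nothing beyond the resolution of ties. This holds for $k\le\gamma n^{4/(3d+4)}$, and for $k\le\gamma n^{2/(d+2)}$ with two classes, where $\gamma>0$ depends on the problem. Theorem 3 gives an explicit criterion for two classes and odd $k$ of order $n^{2/(d+2)}$. In nondegenerate problems it also gives nonincreasing weights that beat the majority rule just beyond this range. Theorem 4 shows that, for class-symmetric rules, the smaller exponent is unavoidable with three or more classes.

## II. Resolution of Ties for Arbitrary Sample Size

Let the test pattern $x$ and the $n$ training patterns, with their classes in $\{1,\dots,c\}$, be independent and identically distributed in a separable metric space. Write $\eta_j(x)$ for the probability of class $j$ at $x$. Let $X_k=\langle x_1,\dots,x_k\rangle$ be the nearest training patterns in order of distance, equal distances being ordered by index. Let $y=\langle y_1,\dots,y_k\rangle$ be their classes. Class $j$ occurs $k_j$ times in $y$, and is a *leader* if $k_j$ is maximal.

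A rule $T$ selects a class, possibly at random, from $(x,X_k,y)$. It is *symmetric* if renaming the classes in $y$ renames its decision, in distribution. The weighted rules of [2] maximize $\sum_{i:y_i=j}t_i(x,X_k)$ over $j$ and break ties at random, so they are symmetric.

A *majority rule* is a symmetric rule that always selects a leader. The rule $M$ selects a leader uniformly. The rule $M_T$ keeps the decision of $T$ if it is a leader, and otherwise follows $M$. For two classes and odd $k$, $M_T=M$.

Let $P_n(e\mid T)$ be the probability that $x$ lies in a Borel set $R$ and is misclassified by $T$. In this section $R$ may be the whole space.

*Theorem 1:* For every distribution, all $k\le n$, and every symmetric rule $T$,

$$P_n(e\mid M_T)\le P_n(e\mid T)+E\sum_{i=1}^k\sum_{j=1}^c\Big(\sqrt{\eta_j(x_i)}-\sqrt{\eta_j(x)}\Big)^2 .$$

*Proof:* We begin with the interchange of two classes used in [2]. Given $x$ and $X_k$, the sequence $y$ has probability $Q(y)=\prod_i\eta_{y_i}(x_i)$. For $a\ne b$, let $y'$ be $y$ with $a$ and $b$ interchanged. Let $q_{ab}(y)$ be the probability that $M_T$ selects $a$ while $T$ selects $b$. Then $q_{ab}(y)=q_{ba}(y')$, and $q_{ab}(y)=0$ unless $k_a>k_b$. Hence

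$$P_n(e\mid T)-P_n(e\mid M_T)=\frac12E\Big[1_R(x)\sum_{a\ne b}\sum_y q_{ab}(y)\{\eta_a(x)-\eta_b(x)\}\{Q(y)-Q(y')\}\Big].\tag{1}$$

Put $Q_0(y)=\prod_i\eta_{y_i}(x)$ and $H=(\sqrt Q-\sqrt{Q_0})^2$. We claim that, if $k_a>k_b$,

$$\{\eta_a(x)-\eta_b(x)\}\{Q(y')-Q(y)\}\le H(y)+H(y').\tag{2}$$

The claim is unchanged when $(a,b,y)$ is replaced by $(b,a,y')$. We may therefore assume $\eta_a(x)>\eta_b(x)$, and also $Q(y')>Q(y)$. Then $Q_0(y')\le Q_0(y)\eta_b(x)/\eta_a(x)$. If $Q_0(y)=0$, (2) is immediate.

Otherwise, the plane vector $(\sqrt{Q_0(y)},\sqrt{Q_0(y')})$ lies below the diagonal at an angle $\vartheta_0$ with

$$\sin2\vartheta_0=\frac{Q_0(y)-Q_0(y')}{Q_0(y)+Q_0(y')}\ge\eta_a(x)-\eta_b(x).$$

The vector $(\sqrt{Q(y)},\sqrt{Q(y')})$, of length $N$, lies above the diagonal at an angle $\vartheta$ with $N^2\sin2\vartheta=Q(y')-Q(y)$. The squared distance between the two vectors is at least

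$$N^2\sin^2(\vartheta+\vartheta_0)\ge N^2\sin2\vartheta\,\sin2\vartheta_0,$$

which proves (2).

Since $\sum_{a\ne b}q_{ab}(y)\le1$, (1) and (2) give $P_n(e\mid M_T)-P_n(e\mid T)\le E\sum_yH(y)$. Finally, with $A_i=\sum_j\sqrt{\eta_j(x_i)\eta_j(x)}$,

$$\sum_yH(y)=2\Big(1-\prod_iA_i\Big)\le2\sum_i(1-A_i),$$

and the expectation of the right side is the stated remainder. ∎

If $k$ is fixed and $\eta(x_i)\to\eta(x)$ in probability, as is used in [2], the remainder tends to zero. So does the difference between the errors of any two majority rules, by the same interchange, because $Q_0(y)=Q_0(y')$ when $k_a=k_b$. Theorem 1 thus contains the theorem of [2].

## III. Finite Sample Performance of a Distance-Weighted Rule

From now on the patterns lie in Euclidean space $\mathbb R^d$. Put $r_i=|x_i-x|$ and $u_i=r_i/r_k$. We distinguish three families of symmetric rules.

1) A *distance rule* uses $(x,X_k)$ only through $r_1,\dots,r_k$.

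2) A *scale-free rule* uses $(x,X_k)$ only through $u=(u_i)$. Dudani's weights $(r_k-r_i)/(r_k-r_1)$ and all inverse powers of distance give such rules.

3) A *rank rule* uses only $y$. Weights that depend only on $i$ give such rules.

Each rule may be tailored to $n$, $k$, and the distribution.

Let $f_j$ be the density of class $j$ multiplied by its prior probability. Put $f=\sum_jf_j$, so that $\eta_j=f_j/f$. We assume the following.

A1) The density $f$ is bounded, and $E|x|^\rho<\infty$ for some $\rho>0$.

A2) The set $R$ is a compact $d$-dimensional region with smooth boundary. Near $R$, each $f_j$ is positive and four times continuously differentiable.

A3) For $a\ne b$, zero is a regular value of $\lambda_{ab}=\frac12\log(f_a/f_b)$ on $R$ and of its restriction to $\partial R$.

For example, these hold for normal classes with distinct means and a common covariance, if $R$ is a ball tangent to none of the hyperplanes $f_a=f_b$.

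*Theorem 2:* Under A1)–A3) there is $\gamma>0$, depending only on the distribution and $R$, such that the following hold for all $n$.

a) If $k\le\gamma n^{4/(3d+4)}$, every scale-free rule $T$ satisfies

$$P_n(e\mid M_T)\le P_n(e\mid T),$$

with strict inequality unless $T$ selects a leader with probability one.

b) If $c=2$, the same holds for $k\le\gamma n^{2/(d+2)}$. For odd $k$ in this range, $M$ is therefore the unique best scale-free rule, up to events of probability zero.

c) If $k\le\gamma n^{4/(3d+4)}$, every distance rule $T$ satisfies

$$P_n(e\mid M_T)\le P_n(e\mid T)+\exp(-\gamma n^{4/(3d+4)}).$$

*Proof:* The terms of (1) can be negative at a given $x$. We show that they become positive after integration over $x$. The letter $C$ denotes positive constants that depend only on the distribution and $R$ and may change between occurrences. Put $\eta_*=\min_j\min_R\eta_j$.

*1) The likelihood.* We condition on the $k$th distance and expand locally, both standard devices (compare [7]–[9]). Let $v$ be the volume of the unit ball. Let $f_j(x,r)$ and $f(x,r)$ denote averages over the sphere of radius $r$ about $x$, and $\bar f(x,r)$ the average of $f$ over the ball. The ball has probability $F_x(r)=vr^d\bar f(x,r)$.

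The variable $p=F_x(r_k)$ has the beta distribution with parameters $k$ and $n-k+1$, independently of $x$. Almost surely $r_k$ is a function $r=r(x,p)$. Given $x$ and $p$, the $k-1$ closer patterns form an ordered independent sample from the ball. Let $\nu$ be the law of $k-1$ ordered independent variables with density $du^{d-1}$ on $[0,1]$. Relative to $\nu$ and counting measure, $(u,y)$ has conditional density

$$L_y=\frac{f_{y_k}(x,r)}{f(x,r)}\prod_{i<k}\frac{f_{y_i}(x,u_ir)}{\bar f(x,r)}.\tag{3}$$

For a scale-free rule, (1) becomes

$$P_n(e\mid T)-P_n(e\mid M_T)=\frac12\sum_{a\ne b}\sum_y\int q_{ab}(u,y)\,E_pI\;d\nu(u),\qquad I=\int_R(f_a-f_b)(L_y-L_{y'})\,dx.\tag{4}$$

For a) and b), it suffices to prove $E_pI>0$ for every $u$ and every $y$ with $s=k_a-k_b\ge1$.

Write

$$h=p^{1/d},\qquad w_y=\prod_i\eta_{y_i}(x),\qquad L_y=w_ye^{D_y}.$$

The averages extend to even $C^4$ functions of $r$ near zero. Inverting $h=r\{v\bar f(x,r)\}^{1/d}$ shows that $r$ is $C^4$ in $(x,h)$ and odd in $h$, with $r=h(vf(x))^{-1/d}+O(h^3)$. The logarithm of each factor in (3) is therefore $C^4$ and even in $h$, with bounds uniform in $u_i$. Consequently

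$$\|D_y\|_{C^1(R)}\le Ckh^2\qquad(h\le1/C).\tag{5}$$

To handle large $p$, note that $\bar f(x,r)\ge1/C$ for small $r$. For all other $r$ we have $p\ge1/C$ and, by A1), $1-p\le Cr^{-\rho}$. Thus always $\bar f(x,r)\ge(1-p)^{d/\rho}/C$, and so $L_y\le C^k(1-p)^{-kd/\rho}$. For $k\le n/C$,

$$E(1-p)^{-2kd/\rho}=\prod_{i=0}^{k-1}\frac{n-i}{n-i-2kd/\rho}\le2^k .$$

A binomial variable $Z$ satisfies $\Pr(Z<k)\le2^kE2^{-Z}\le2^ke^{-EZ/2}$, whence $\Pr(p>Bk/n)\le(2e^{-B/2})^k$. By the Cauchy–Schwarz inequality, for every $\delta>0$ there is $B\ge4$ such that

$$E_p\Big[\sup_{x\in R,\,u,\,y}L_y\,;\ p>Bk/n\Big]\le\delta^k\qquad(k\le n/C).\tag{6}$$

The supremum bounds $|I|$, and $\Pr(p\le Bk/n)\ge1/2$.

*2) A lower bound on the spread about $f_a=f_b$.* Write $\lambda=\lambda_{ab}$. By A3) and a partition of unity, there are $\lambda_0>0$ and a $C^2$ vector field $V$ on $R$, tangent to $\partial R$, such that $V\lambda=1$ wherever $|\lambda|\le\lambda_0$. Here $V\varphi$ means $V\cdot\nabla\varphi$. In particular, $V\lambda\ge1-C\lambda^2$ throughout $R$.

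Suppose that $w>0$ and that the first and second derivatives of $\log w$ are bounded by $K\ge1$. Then

$$\int_R\lambda^2w\ge\frac1{CK}\int_Rw.\tag{7}$$

The proof is that of the Cramér–Rao inequality. Normalize $\int w=1$ and put $J=V\log w+\operatorname{div}V$. The divergence theorem gives $\int(V\varphi)w=-\int\varphi Jw$. Taking $\varphi=J$ gives $\int J^2w\le CK$. Taking $\varphi=\lambda$ then gives

$$1-C\int\lambda^2w\le\Big(CK\int\lambda^2w\Big)^{1/2},$$

and (7) follows.

*3) Proof of a).* Put $W=w_y+w_{y'}$. We have

$$f_a-f_b=(f_a+f_b)\tanh\lambda,\qquad w_y-w_{y'}=W\tanh(s\lambda).$$

If $|D_y|,|D_{y'}|\le\varepsilon\le1$, the integrand of $I$ is at least $(\lambda^2/C-C\varepsilon|\lambda|)W$. After enlarging $C$, it is at least $(\lambda^2/C-C\varepsilon^2)W$. If $w_y$ and $w_{y'}$ satisfy the hypothesis of (7), it follows that

$$I\ge\frac1{CK}\int_RW\qquad\text{whenever }\varepsilon\le\frac1{C\sqrt K}.\tag{8}$$

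Here we may take $K=Ck$. The lower bound is then at least $\delta_0^k$, for a constant $\delta_0\in(0,1)$.

Choose $B$ from (6) with $\delta=\delta_0/4$. By (5), the condition in (8) holds for all $p\le Bk/n$ once $k^{3/2}(k/n)^{2/d}$ is sufficiently small. This is ensured by $k\le\gamma n^{4/(3d+4)}$ with $\gamma$ small. Hence

$$E_pI\ge\tfrac12\delta_0^k-(\delta_0/4)^k>0.$$

*4) Proof of b).* With two classes, $W=\omega(\lambda)$, where

$$\omega(t)=2^{1-k}\operatorname{sech}^kt\,\cosh(st).$$

This function is even, which gives an additional cancellation. For a $C^1$ function $\varphi$ and $|t|\le\lambda_0$, define $\Phi$ by the first formula in

$$\Phi(t)=\int_{R\cap\{\lambda=t\}}\frac{\varphi\,d\sigma}{|\nabla\lambda|},\qquad \Phi'(t)=\int_{R\cap\{\lambda=t\}}\frac{\operatorname{div}(\varphi V)\,d\sigma}{|\nabla\lambda|}.\tag{9}$$

Here $\sigma$ is surface measure, or counting measure if $d=1$. The second formula follows from the divergence theorem and the coarea formula. The flow of $V$ carries these level sets onto one another, and $|\Phi'|\le C\|\varphi\|_{C^1}$.

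Suppose that $D_y$ and $D_{y'}$ have $C^1$ norms at most $\varepsilon$, where $0<\varepsilon\le s\lambda_0$. Since $\log(L_y/L_{y'})=2s\lambda+D_y-D_{y'}$, the integrand of $I$ is nonnegative outside $U=R\cap\{|\lambda|\le\varepsilon/s\}$. If $U$ is nonempty, write the integrand there as

$$fW\tanh\lambda\,\tanh(s\lambda)\,\frac{e^{D_y}+e^{D_{y'}}}2+W\varphi\tanh\lambda,\qquad \varphi=f\,\frac{e^{D_y}-e^{D_{y'}}}2 .$$

Because $\tanh t\ge te^{-t}$ for $t\ge0$, the integral of the first term over $U$ is at least

$$C^{-1}se^{-2\varepsilon}\int_0^{\varepsilon/s}t^2\omega(t)\,dt.$$

The integral of the second has absolute value

$$\Big|\int_0^{\varepsilon/s}\omega(t)\tanh t\,\{\Phi(t)-\Phi(-t)\}\,dt\Big|\le C\varepsilon e^{\varepsilon}\int_0^{\varepsilon/s}t^2\omega(t)\,dt .$$

Thus $U$ makes a nonnegative contribution if $s\ge C_1\varepsilon e^{3\varepsilon}$, for a suitable constant $C_1\ge1/\lambda_0$.

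We may take $\lambda_0$ so small that $|\lambda|\ge2\lambda_0$ on a fixed ball in $R$. On that ball $|\log(L_y/L_{y'})|\ge2\lambda_0$ and $L_y,L_{y'}\ge e^{-\varepsilon}\eta_*^k$. Therefore

$$I\ge C^{-1}e^{-\varepsilon}\eta_*^k\qquad\text{whenever }s\ge C_1\varepsilon e^{3\varepsilon}.\tag{10}$$

Fix $\varepsilon$ with $C_1\varepsilon e^{3\varepsilon}\le1$, and finish as in step 3), using (10) in place of (8). By (5), only $k(k/n)^{2/d}$ now needs to be small. This proves b).

*5) Proof of c).* Put $\ell=\gamma n^{4/(3d+4)}\ge k$ and $r_*=(B\ell/n)^{1/d}$. We choose $B$ large first, and then $\gamma$ small. The binomial bound in step 1) gives $\Pr(x\in R,\ r_k>r_*)\le e^{-\ell}$.

Given $x$, the density of $(r_1,\dots,r_k,y)$ is

$$\{1-F_x(r_k)\}^{n-k}\prod_if_{y_i}(x,r_i),$$

apart from a factor not depending on $x$ or $y$. For $r_k\le r_*$, repeat the derivation of (8) with this density in place of $L_y$, and with $w_yf^k\{1-F_x(r_k)\}^{n-k}$ in place of $w_y$. The first two $x$-derivatives of $F_x(r_k)$ are $O(r_*^d)$. We may therefore take $K=CB\ell$ and $\varepsilon=C\ell r_*^2$.

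For small $\gamma$ the condition in (8) holds. The event $r_k\le r_*$ thus makes a nonnegative contribution to (1), and its complement contributes at least $-e^{-\ell}$. ∎

## IV. Performance for Larger Values of *k*

First let $c=2$, $\lambda=\lambda_{12}$, and $S=R\cap\{\lambda=0\}$. Put

$$\kappa=k(k/n)^{2/d},\qquad \mu=\frac d{d+2},\qquad g_j=\frac{\nabla^2f_j}{2d\,f_j\,(vf)^{2/d}},\qquad \alpha=\frac{g_1+g_2}2,\qquad\beta=\frac{g_1-g_2}2,$$

where $\nabla^2$ is the Laplacian. With $V$ as above, define

$$G_s(z,\zeta,\kappa)=\int_S\Big[\operatorname{div}\big(fe^{\zeta\alpha}\sinh(z\beta)\,V\big)+fe^{\zeta\alpha}\big\{s\cosh(z\beta)-\mu\kappa\beta\sinh(z\beta)\big\}\Big]\frac{d\sigma}{|\nabla\lambda|}.$$

For the family of rank rules, let

$$\Omega(\kappa)=\{(z,0):|z|\le(1-2^{-2/d})\mu\kappa\}.$$

For the family of scale-free rules, let

$$\Omega(\kappa)=\{(z_1-z_2,\ z_1+z_2-\mu\kappa):0\le z_1,z_2\le\kappa/2\}.$$

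*Theorem 3:* Assume A1)–A3), $c=2$, and $S\ne\emptyset$. Let $k=k(n)$ be odd.

a) Suppose $\kappa\to\kappa_0\in(0,\infty)$. For either family, let $G_{\min}$ be the minimum of $G_1(\cdot,\cdot,\kappa_0)$ on $\Omega(\kappa_0)$. If $G_{\min}>0$, then for all large $n$, $M$ is the unique best rule in the family, up to events of probability zero. If $G_{\min}<0$, then for all large $n$, a rule in the family with positive weights is strictly better than $M$.

b) Suppose $\beta$ does not vanish identically on $S$. There is $\Gamma$ such that, if $k\ge\Gamma n^{2/(d+2)}$ and $k=o(n^{4/(d+4)})$, the weights

$$t_i=\begin{cases}1+1/(2m-1),&i\le m,\\ 1,&m<i\le k-m,\\ 1-1/(2m-1),&i>k-m,\end{cases}\qquad m=\lfloor(n/k)^{2/d}\rfloor,\tag{11}$$

give a strictly smaller probability of error than $M$ for all large $n$.

The condition on $\beta$ is the nondegeneracy condition $B_2>0$ of [7]. The weights (11) do not depend on the distribution.

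*Proof:* Code classes 1 and 2 as $+1$ and $-1$, so that $s=\sum_iy_i$ and $y'=-y$. The terms $(1,2,y)$ and $(2,1,-y)$ of (4) are equal, so we consider only $a=1$, $b=2$, and $s\ge1$.

*1) The limit of $I$.* The spherical average of $f_j$ is $f_j+r^2\nabla^2f_j/(2d)+O(r^4)$. For a ball the second term is multiplied by $\mu$. Taylor's theorem therefore refines (5) to

$$D_y=h^2\sum_i(u_i^2g_{y_i}-\mu g)+O(kh^4+h^2),\qquad g=\sum_j\eta_jg_j,\tag{12}$$

where $g_{y_i}$ is the function $g_j$ for the class of $x_i$. The gradient of the remainder is $O(kh^3+h^2)$. The $h^2$ terms allow for the different form of the $k$th factor in (3). Equation (12) holds for any number of classes.

For two classes $g=\alpha+\beta\tanh\lambda$. Put

$$z=h^2\sum_iy_iu_i^2,\qquad\zeta=h^2\sum_i(u_i^2-\mu).$$

Up to remainders of the same orders,

$$\bar D:=\frac{D_y+D_{-y}}2=\zeta\alpha-\mu kh^2\beta\tanh\lambda,\qquad \xi:=\frac{D_y-D_{-y}}2=z\beta .\tag{13}$$

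Let $n\to\infty$ with $\kappa$ bounded away from zero and $\kappa^2=o(k)$, as is the case in both a) and b). Let $(u,y)$ be fixed or random, independent of $p$, with $s$ constant. Suppose that $(z,\zeta)$ converges in probability to a constant $(z_0,\zeta_0)$. Suppose also that $E[e^{t(|z|+|\zeta|)};\,p\le Bk/n]$ is bounded in $n$ for all $t$ and $B$. We claim that

$$N_k\,EI=G_s(z_0,\zeta_0,\kappa)+o(\kappa),\qquad N_k=2^{k-1}k^{3/2}/\sqrt{2\pi}.\tag{14}$$

By (6) with $\delta=1/4$, we may restrict attention to $p\le Bk/n$. There $kh^2=O(\kappa)$, the remainders in (13) are $o(1)$, and their gradients are $o(\kappa)$. Also $kh^2/\kappa\to1$ in probability. We have exactly

$$I=2^{1-k}\int_R\varphi\,\tanh\lambda\,\operatorname{sech}^k\lambda\;dx,\qquad\varphi=fe^{\bar D}\sinh(s\lambda+\xi).$$

Since $|\varphi|\le e^{o(k)}$, the set $|\lambda|\ge\lambda_0$ contributes $o(1)$ to $N_kI$. On the rest we use (9) and integrate by parts, the boundary terms being equally negligible. This gives

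$$N_kI=\frac1{\sqrt{2\pi}}\int_{|t|<\lambda_0\sqrt k}\operatorname{sech}^k(t/\sqrt k)\,\Phi'(t/\sqrt k)\,dt+o(1),$$

where $\Phi'$ is obtained from

$$\operatorname{div}(\varphi V)=e^{\bar D}\big[\{\operatorname{div}(fV)+fV\bar D\}\sinh(s\lambda+\xi)+f(s+V\xi)\cosh(s\lambda+\xi)\big].$$

For fixed $t$, on the level set $\lambda=t/\sqrt k$, (13) gives

$$\bar D=\zeta\alpha+o(1),\qquad V\bar D=\zeta V\alpha-\mu kh^2\beta+o(\kappa),$$

$$\xi=z\beta+o(1),\qquad V\xi=zV\beta+o(\kappa).$$

Hence $\{\Phi'(t/\sqrt k)-G_s(z_0,\zeta_0,\kappa)\}/\kappa\to0$ in probability. Over the whole range of integration, $|\Phi'(t/\sqrt k)|/\kappa\le Ce^{C(|z|+|\zeta|+|t|)}$. Moreover, $\operatorname{sech}^k(t/\sqrt k)$ is at most $e^{-t^2/C}$ there and tends to $e^{-t^2/2}$. Uniform integrability and dominated convergence prove (14).

*2) Proof of a).* On $p\le Bk/n$, the quantities $z$, $\zeta$, and $\|D_y\|_{C^1}$ are bounded. By (10), and (6) with $\delta=\eta_*/2$, there is a constant $s_0$ such that $E_pI>0$ for all $u$, all $s\ge s_0$, and all large $n$.

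Now fix $s<s_0$. For scale-free rules we take $u$ and $y$ nonrandom. The two sums $(\kappa/k)\sum_{y_i=\pm1}u_i^2$ can have any limits $z_1,z_2\in[0,\kappa_0/2]$, and no others.

For rank rules we average over $u$ with law $\nu$. By the Glivenko–Cantelli theorem,

$$\max_i|u_i^2-(i/k)^{2/d}|\to0\quad\text{in probability}.\tag{15}$$

Thus $\zeta\to0$ and $z-(\kappa/k)\sum_iy_i(i/k)^{2/d}\to0$. The extreme limits of this last sum are

$$\pm\kappa_0\Big(\int_{1/2}^1t^{2/d}dt-\int_0^{1/2}t^{2/d}dt\Big)=\pm(1-2^{-2/d})\mu\kappa_0 .$$

Every intermediate limit occurs, because an interchange of two entries changes the sum by $o(1)$. In either family, the possible limits of $(z,\zeta)$ therefore form $\Omega(\kappa_0)$.

Suppose $G_{\min}>0$. If $EI\le0$ occurred for infinitely many $n$, we could pass to a subsequence with $s<s_0$ constant and $(z,\zeta)$ convergent. This contradicts (14), since $G_s\ge G_1$. The first assertion now follows from (4).

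Suppose $G_{\min}<0$. For rank rules, (14) supplies sequences $y$ with $s=1$ and $EI<0$. The positive weights

$$t_i=1-y_i/(k-1)\tag{16}$$

reverse the majority decision at $\pm y$ and nowhere else. Indeed, any other sequence $\tilde y$ has $|\sum_iy_i\tilde y_i|\le k-2$ and $|\sum_i\tilde y_i|\ge1$. By (4), these weights improve on $M$.

For scale-free rules, choose $(u,y)$ with $s=1$ whose limit attains $G_{\min}$. Let $\mathcal U_n$ consist of the ordered ratio vectors within $1/k$ of $u$ in each coordinate. Then $\nu(\mathcal U_n)>0$. Since (14) applies to every sequence drawn from these sets, $E_pI<0$ throughout $\mathcal U_n$ for large $n$. Use (16) on $\mathcal U_n$ and equal weights elsewhere.

*3) Proof of b).* Here $m\to\infty$, $m/k\le1/\kappa$, and $\kappa\ge\Gamma^{1+2/d}$. The weighted vote is

$$s+\frac1{2m-1}\Big(\sum_{i\le m}y_i-\sum_{i>k-m}y_i\Big).$$

The expression in parentheses is an even integer of absolute value at most $2m$. The decision is therefore reversed exactly on $\pm\mathcal Y$, where $\mathcal Y$ consists of the sequences with $s=1$ whose first $m$ entries are $-1$ and whose last $m$ entries are $+1$. By (4), we must show that $EI<0$ when $y$ is uniform on $\mathcal Y$ and $u$ independently has law $\nu$.

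We use Hoeffding's bound [10]: if $Z$ is a sum of at most $k$ values in $[0,1]$, drawn independently or without replacement, then $Ee^{t(Z-EZ)}\le e^{kt^2/8}$ for all real $t$. It applies to $\sum_{i<k}u_i^2$, whose mean is $(k-1)\mu$. Given $u$, it also applies to the sum of $u_i^2$ over those middle indices $m<i\le k-m$ with $y_i=1$. The conditional mean of $\sum y_iu_i^2$ over the middle indices lies in $[0,1]$. On $p\le Bk/n$ we have $kh^4\to0$. Hence $\zeta$ and the middle part of $z$ tend to zero in probability, with bounded exponential moments on that event.

The remaining part of $z$ is

$$h^2\Big(\sum_{i>k-m}u_i^2-\sum_{i\le m}u_i^2\Big).$$

It is bounded on $p\le Bk/n$, and $h^2m\to1$ in probability. By (15), it differs by a term tending to zero in probability from a nonrandom number between $(1-1/\kappa)^{2/d}-\kappa^{-2/d}$ and $1$. For large $\Gamma$, every subsequence thus has a further subsequence on which (14) holds with $\zeta_0=0$ and $z_0\in[1/2,1]$. For these values,

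$$G_1(z_0,0,\kappa)\le C-\frac{\mu\kappa}2\int_S\frac{f\beta^2\,d\sigma}{|\nabla\lambda|}\le-\frac\kappa C$$

once $\Gamma$ is large. Hence $EI<0$ for all large $n$. ∎

The weights (16) also show why Theorem 2 must restrict their dependence on $(x,X_k)$. Under the standing assumptions of Theorem 3, take any odd $k$ with $3\le k\le n$ and any $y$ with $s=1$. The event that $x,x_1,\dots,x_k$ lie in $R$ and $\lambda(x)\sum_iy_i\lambda(x_i)<0$ has positive probability. Using (16) on this event, and equal weights elsewhere, makes (1) negative.

We turn finally to three or more classes, where the cancellation used for Theorem 2b) can fail.

*Theorem 4:* For every $d\ge1$ and $c\ge3$ there are a distribution and a region satisfying A1)–A3), and a constant $\Gamma$, with the following property. If $k=\lfloor\Gamma n^{4/(3d+4)}\rfloor$ and $n$ is large, every majority rule is strictly improved by selecting the runner-up on the renamings of one class sequence. In particular, Theorem 2a) fails at this $k$ for a rank rule.

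*Proof:* Let $f$ be uniform on the ball of radius $1/8$ about the origin, and let $R$ be the concentric ball of radius $1/10$. With $x^{(1)}$ denoting the first coordinate, put $\psi=x^{(1)}+(x^{(1)})^2$ and

$$\eta_1=\tfrac25+\psi,\qquad\eta_2=\tfrac25,\qquad\eta_j=\tau_j(\tfrac15-\psi)\quad(j\ge3),$$

where the $\tau_j$ are distinct positive numbers with sum one. On $R$ we have $\eta_1\ge0.31$ and $\eta_j\le0.29$ for $j\ge3$. Only classes 1 and 2 cross, at $x^{(1)}=0$, so A1)–A3) hold.

Put $m=\lfloor2k/5-\sqrt k\rfloor$. Let $y$ have class 2 in its first $m$ places and class 1 in its last $m+1$ places. Fill the other places with classes $j\ge3$ in the proportions $\tau_j$, up to rounding. Selecting the class of the nearest neighbor on every renaming $\pi y$ preserves symmetry. It changes the probability of error by

$$\sum_\pi E\int_R(f_{\pi(1)}-f_{\pi(2)})L_{\pi y}\,dx,\tag{17}$$

where $u$ has law $\nu$. We evaluate (17) on the scale $w_y(0)k^{-3/2}$. By (6) with $\delta=\eta_*/2$, we may assume $p\le Bk/n$. Then (5) gives $D_{\pi y}=O(k^{-1/2})$.

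Uniformly on $R$,

$$\frac1k\log\frac{w_{\pi y}(x)}{w_y(0)}\to-\sum_j\eta_j(0)\log\frac{\eta_j(0)}{\eta_{\pi(j)}(x)} .$$

The limit is negative unless $\eta_{\pi(j)}(x)=\eta_j(0)$ for all $j$. This forces $\pi$ to preserve $\{1,2\}$, then $\psi=0$, and then $\pi(j)=j$ for $j\ge3$. By compactness, all other permutations make exponentially small contributions. The two remaining terms of (17) sum to $EI$.

Substitute $\psi=t/\sqrt k$. Then

$$\frac{w_y(x)}{w_y(0)}=(1+\tfrac52\psi)^{m+1}(1-5\psi)^{k-2m-1}\to e^{-25t/2-15t^2/4}.$$

The ratio is at most $e^{C|t|-t^2/C}$, since its logarithm has second derivative at most $-k/C$ in $\psi$.

Here $g_2=0$ and $g_1(0)>0$. Equations (12) and (15) give, for fixed $t$ and in probability,

$$\sqrt k\,(D_y-D_{y'})\to A=\Gamma^{3/2+2/d}\,g_1(0)\Big(\int_{3/5}^1u^{2/d}du-\int_0^{2/5}u^{2/d}du\Big)>0 .$$

Also $f_1-f_2=f\psi$ and

$$L_y-L_{y'}=L_y\Big\{1-\frac{e^{D_{y'}-D_y}}{1+5\psi/2}\Big\}.$$

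The factor in braces is $O((1+|t|)/\sqrt k)$. By dominated convergence, $k^{3/2}EI/w_y(0)$ tends to a positive multiple of

$$\int_{-\infty}^\infty t\,(\tfrac52t+A)\,e^{-25t/2-15t^2/4}\,dt .$$

The exponential is proportional to a normal density with mean $-5/3$. The integral is therefore negative when $\Gamma$, and hence $A$, is large. Thus (17) is negative for all large $n$. ∎

## V. Conclusion

For every distribution, the gain from weighting beyond the resolution of ties is at most a sum of expected squared Hellinger distances. Under A1)–A3) there is no such gain for scale-free rules, including Dudani's, over a range of $k$ that grows as a power of $n$. For nondegenerate two-class problems this range ends at order $n^{2/(d+2)}$, below the order $n^{4/(d+4)}$ at which weights affect the leading term of the excess error [7]. The improvements in Theorems 3 and 4 are strict, but no claim is made about their size. The rule in Theorem 4 is symmetric but need not be a weighted vote, and the best multiclass exponent for weighted votes alone is not determined here.
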